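\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\en}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Cost of Testing Linear Feasibility on the Ball\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of noisy evaluations of $x\mapsto Ax$ needed to decide whether $m$ unknown linear constraints $Ax\ge\alpha$ have a solution in the unit ball of $\R^d$. For signal level $\eps$, Gangrade, Gopalan, Saligrama and Scott gave a test of cost $\widetilde O(d^2/\eps^2)$ and a lower bound of $\Omega(d/\eps^2)$ over the simplex. We determine the minimax cost on the ball for all $d$, $m$ and $\eps$. Up to logarithmic factors in $m$ and a factor $k^{o(1)}$, it is
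\[
\frac{d\min\{k,\sqrt r\}+rk}{\eps^2},\qquad r=\min\{m,d\},\quad k=\min\{m,d,\eps^{-2}\}.
\]
For weak signals the numerator passes through three phases: $d\sqrt m$, then $m^2$, then $d^2$. In particular, with polynomially many constraints, testing is polynomially cheaper than finding a feasible point exactly when $k$ is polynomially smaller than $d$. The upper bound is attained by a polynomial-time sequential test that does not know $\eps$. The lower bound holds against all adaptive tests. It encodes a noisy synchronisation problem in a linear program of nearly linear size, shows by communication complexity that deciding this program requires learning much of it, and hides the program in a random subspace.
\end{abstract}

\section{Introduction}

Methods for constrained bandits presuppose that some action meets the constraints. \citet{gangrade} proposed to test this premise. In their model a tester plays actions $x_t$, sees $Ax_t$ corrupted by noise, and must find the sign of $\Gamma=\max_x\min_i(Ax-\alpha)^i$. Such a test is worth running when it is much cheaper than searching for a good action. They gave a test with mean cost $\widetilde O(d^2/\Gamma^2)$, proved a lower bound of $\Omega(d/\Gamma^2)$ over the simplex, and left the gap open. Their upper bound is logarithmic in the number of constraints $m$, which suggests that $m$ matters little.

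We settle these questions on the Euclidean ball, the domain of their experiments. Here the gap is exactly the difference between testing being worthwhile and not. Finding a feasible point costs $\Omega(d^2/\Gamma^2)$ even for one constraint, whereas testing one constraint is a norm estimation problem and costs $\widetilde O(d/\Gamma^2)$ \citep{maiti}. How does the cost of testing move between these extremes? Table~\ref{tab} shows the answer, in which $m$ enters polynomially and the exponent of $1/\Gamma$ is not always two.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Constraints & Signal level & Minimax cost\\
\midrule
$m\le d^{2/3}$ & $\eps^{-2}\ge\sqrt m$ & $d\sqrt m/\eps^2$\\
$d^{2/3}\le m\le d$ & $\eps^{-2}\ge m$ & $m^2/\eps^2$\\
$d^{2/3}\le m\le d$ & $\sqrt m\le\eps^{-2}\le m$ & $d\sqrt m/\eps^2+m/\eps^4$\\
$m\le d$ & $\eps^{-2}\le\sqrt m$ & $d/\eps^4$\\
$m\ge d$ & any & $\min\{d/\eps^4,\ d^2/\eps^2\}$\\
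\bottomrule
\end{tabular}
\caption{The cost of testing when $|\Gamma|\ge\eps$, up to the factors in Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\noindent\textbf{Our contributions} are the following.
\begin{itemize}[wide,nosep]
\item We construct a polynomial-time test that attains every entry of Table~\ref{tab} and adapts to $\Gamma$. Its main component estimates $AA^\top$ in a regime where $A$ itself cannot be estimated.
\item We prove lower bounds that match every entry up to a subpolynomial factor. For small $\eps$ these show that $d^{2-o(1)}/\eps^2$ samples are necessary with just $d$ constraints, although all of the constraints are observed in each round.
\item To obtain them we introduce a way of proving that a bandit \emph{test}, which outputs a single bit, must acquire a number of bits about the instance that is nearly linear in the size of the program.
\end{itemize}

\subsection{Related Work}

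\textbf{Feasibility and threshold testing.} The problem is due to \citet{gangrade}, and extends the finite-armed, single-constraint problem of \citet{kaufmann}; see \citet{licheung} for recent nonasymptotic results there. The $d/\Gamma^2$ bound of \citep{gangrade} is the one quoted in recent work on pure exploration under unknown constraints \citep{safely}. We know of no published lower bound for this problem that grows polynomially with $m$.

\textbf{Value estimation.} The closest upper bound is that of \citet{maiti}, who estimate $\|a\|$ from $\widetilde O(d/\eps^2)$ adaptive measurements on the ball. This is our case $m=1$, and we likewise follow a coarse estimate with measurements along it. Optimal values of single-objective problems are also studied in \citep{kong,value}. Our estimator for many constraints is stochastic mirror descent \citep{nemirovski} on the dual program, in the spirit of \citet{clarkson}.

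\textbf{Lower bound techniques.} Reductions from communication to testing go back to \citet{blais}, and the passage from rectangle bounds to information is in the spirit of \citet{braverman}. Our one deep external tool is the junta theorem of \citet{goos}. The hard problem is inspired by multi-fold Forrelation \citep{aaronson,bansal,sherstov}, a chain of linear maps that is hard to evaluate by sampling. We analyse it with the random-cluster expansion \citep{fk}, in the manner of information percolation \citep{abbe}. Hiding a signal among decoy coordinates is standard in adaptive sensing \citep{arias}. Bounding the alignment of adaptive queries with a hidden subspace appears in \citet{simchowitz}, and \citet{rajaraman} use a hidden linear map to obstruct measurement in convex bandits.

\section{Definitions and Problem Statement}

\emph{Notation.} $A^i$ is the $i$th row of $A$, $\|u\|_M=\sqrt{u^\top Mu}$, $\|M\|_{\max}=\max_{ij}|M_{ij}|$, and $\Delta$ is the probability simplex in $\R^m$. The letters $c,C$ denote positive absolute constants that may change between uses.

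\textbf{Setting.} An instance consists of an unknown $A\in\R^{m\times d}$ with $\|A^i\|\le1$, and a known $\alpha\in[-1,1]^m$. In round $t$ the tester picks $x_t$ with $\|x_t\|\le1$ and observes $S_t=Ax_t+\zeta_t$. As in \citep{gangrade}, given the past and $x_t$, the noise satisfies $\E e^{\lambda^\top\zeta_t}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. The \emph{signal level} is
\[
\Gamma=\max_{\|x\|\le1}\min_i(Ax-\alpha)^i,
\]
and the instance is feasible if $\Gamma\ge0$. A linear change of variables extends all results to centred ellipsoids.

A \textbf{test} consists of a possibly randomised action rule, a stopping time $\tau$, and a decision. It is \emph{$\delta$-reliable} on a class of instances if it errs with probability at most $\delta$ on each of them.

\begin{definition}
For $\eps\in(0,1/2]$, the \emph{minimax cost} $\mathsf N^*(d,m,\eps)$ is the infimum of $\sup\E[\tau]$ over tests that are $\frac1{10}$-reliable on the instances with $|\Gamma|\ge\eps$, the supremum being over these instances. We set
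\[
r=\min\{m,d\},\qquad k=\min\{r,\eps^{-2}\},\qquad \rate(\eps)=d\min\{k,\sqrt r\}+rk .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mathsf S(k)=\exp\big(C\sqrt{\log(3k)\log\log(3k)}\big)$. For all $d,m\ge1$ and $\eps\in(0,1/2]$,
\[
\frac{c}{\mathsf S(k)}\cdot\frac{\rate(\eps)}{\eps^2}\ \le\ \mathsf N^*(d,m,\eps)\ \le\ C\log^2(2m)\cdot\frac{\rate(\eps)}{\eps^2}.
\]
\end{theorem}

This is the combination of Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\section{Feasibility Tests Based on the Gram Matrix}

\subsection{Motivation}

Let $Q=AA^\top$. By the minimax theorem,
\begin{equation}\label{eq:dual}
\Gamma=\min_{\pi\in\Delta}\ \|\pi\|_Q-\alpha^\top\pi ,
\end{equation}
so a tester needs only the inner products of the rows. Suppose that $n$ rounds on the coordinate axes give $\hat A=A+E$, with entrywise noise level $\sigma=\sqrt{d/n}$. This is useless as an estimate of a row of norm $\eps$ when $n\ll d^2/\eps^2$. But playing along the rows of $\hat A$ measures $\hat AA^\top=Q+EA^\top$.

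The error $EA^\top$ is too large to be ignored, but it is not symmetric. The entry $Q_{ij}$ is measured twice, with errors of size $\sigma\|A^j\|$ and $\sigma\|A^i\|$, and we should trust the measurement with the smaller error. Our estimator makes this choice in an approximate eigenbasis of $Q$, and this is what produces the rate $d\sqrt m$.

\subsection{Background on SubGaussian Matrices}

A random matrix $E$ is \emph{$\sigma$-subGaussian} if $\E e^{\langle\Lambda,E\rangle}\le e^{\sigma^2\|\Lambda\|_F^2/2}$ for every fixed $\Lambda$. If the columns of a predetermined matrix $O$ are each played at least $\sigma^{-2}$ times, the averaged scores equal $AO$ plus a conditionally $\sigma$-subGaussian matrix. We use two standard facts \citep{vershynin}.

\begin{lemma}\label{lem:sg}
(a) If $Z_1,\dots,Z_N$ are $1$-subGaussian, then $\E\max_iZ_i^2\le C\log(2N)$. (b) If $G\in\R^{p\times p'}$ is such that $u^\top Gv$ is $\|u\|\|v\|$-subGaussian for all fixed $u,v$, then $\E\|G\|_\op^2\le C(p+p')$.
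\end{lemma}

\subsection{The Oriented Gram Estimator}

For $m\le d$, a \emph{sketch} with budget $n$ is formed as follows. Play each coordinate vector $\lceil n/d\rceil$ times to get $\hat A=A+E$. Take $O\in\R^{d\times m}$ with orthonormal columns whose span contains the rows of $\hat A$, and play each column $\lceil n/m\rceil$ times to get $B=AO+E'$. The sketch is
\begin{equation}\label{eq:sketch}
M=\hat AOB^\top=Q+EA^\top+\hat AOE'^\top .
\end{equation}
Algorithm~\ref{alg} uses one sketch to find a basis and a second to estimate $Q$. In it, $C_1$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{Oriented Gram estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Form a sketch $M_0$, and set $H=M_0+M_0^\top+3C_1(dm/n)I$. If $H\not\succ0$, output $0$.
\STATE Form a fresh sketch $M$.
\STATE In an eigenbasis of $H$ with eigenvalues $\lambda_i$, set $\hat Q_{ij}=(\lambda_iM_{ij}+\lambda_jM_{ji})/(\lambda_i+\lambda_j)$.
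\STATE In the standard basis, find $\tilde Q\succeq0$ minimising $\|\tilde Q-\hat Q\|_{\max}$.
\STATE \textbf{Output} $\hat\Gamma=\min_{\pi\in\Delta}\|\pi\|_{\tilde Q}-\alpha^\top\pi$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:gram}
Let $m\le d$ and $n\ge C\log(2m)(d\sqrt m+mk)/\eps^2$. With probability at least $0.9$, $\big|\|\pi\|_{\tilde Q}-\|\pi\|_Q\big|\le5\eps$ for every $\pi\in\Delta$. Consequently $|\hat\Gamma-\Gamma|\le5\eps$ for all tolerance vectors $\alpha$ simultaneously.
\end{proposition}

\subsection{Many Constraints, and the Sequential Test}

When $m$ is large we cannot play along every row. Instead we minimise \eqref{eq:dual} using unbiased estimates of $Q\pi$, each of which costs $2d$ rounds.

\begin{proposition}\label{prop:md}
For every $m$, there is an estimator that uses $Cd\log^2(2m)/\eps^4$ rounds and satisfies $|\hat\Gamma-\Gamma|\le4\eps$ with probability at least $0.9$.
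\end{proposition}

Running the appropriate estimator at decreasing accuracies gives the test. All proofs are in \S\ref{app:upper}.

\begin{theorem}\label{thm:upper}
The upper bound of Theorem~\ref{thm:main} holds. Further, for each $\delta\in(0,1/2)$ there is a single test, $\delta$-reliable on all instances, such that for every $\eps\in(0,1/2]$ and every instance with $|\Gamma|\ge\eps$,
\[
\E[\tau]\le C\log^2(2m)\,\log\frac{\log(4/\eps)}{\delta}\cdot\frac{\rate(\eps)}{\eps^2}.
\]
Its running time is polynomial in $d$, $m$ and $\tau$.
\end{theorem}

\section{Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
For all $d,m\ge1$ and $\eps\in(0,1/2]$ there is an $\alpha$ with the following property under standard Gaussian noise. Any test that is $\frac1{10}$-reliable on the instances with $|\Gamma|\ge\eps$ has
\[
\E[\tau]\ge\frac{c\,\rate(\eps)}{\mathsf S(k)\,\eps^2}
\]
on some instance with $\Gamma\ge\eps$, and also on some instance with $\Gamma\le-\eps$.
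\end{theorem}

The obstacle to such a bound is that a tester on the ball may concentrate on a few directions. If the value of the program is an average of local contributions, as when known constraints carve out a cube, then sampling a few of them suffices. We need a small program whose value is robust to perturbations and yet cannot be found by sampling. The proof, in \S\ref{app:lower}, has three parts.

\emph{A problem that resists sampling.} Hidden signs sit on the vertices of a layered graph, and each edge carries a weakly informative copy of the product of its endpoints. The task is to decide if the first and last layers agree. We encode the edges in $K=k^{1-o(1)}$ bits, and hide each bit in one of $\ell\asymp r/K$ coordinates. Any adaptive linear measurements that solve the task must then have total squared norm $\ell K^{1-o(1)}$ (Lemma~\ref{lem:energy}).

\emph{A small program that solves it.} Averaging over edges propagates the signs from one layer to the next. This can be written as $O(K\ell)$ linear constraints, only one of which depends on the hidden bits, and errors accumulate only additively (Lemma~\ref{lem:lp}). This yields the term $rk$.

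\emph{A hidden frame.} We place the relevant coordinates in a random subspace. The tester can learn about this subspace only slowly, so most of the length of each action is wasted (Lemma~\ref{lem:frame}). This yields the term $d\min\{k,\sqrt r\}$.

\medskip
\noindent\textbf{Implications.} The $\Omega(d^2/\eps^2)$ cost of finding a feasible point is also visible from Lemma~\ref{lem:frame}. For large $d$ and $\eps\le1/8$, take one row $4\eps u$ with $u\sim\mathcal N(0,I/d)$, and $\alpha=\eps$. A feasible $x$ has $\langle u,x\rangle\ge1/4$, which by that lemma takes $cd^2/\eps^2$ rounds to achieve. On the other hand, $k^2\le\rate\le2dk$. So for $m\le\mathrm{poly}(d)$, testing is polynomially cheaper than search if and only if $\min\{m,\eps^{-2}\}\le d^{1-\Omega(1)}$.

\section{Discussion}

Theorem~\ref{thm:main} identifies every polynomial factor in the cost of feasibility testing on the ball. It does not settle the remaining ones. The bounds differ by $\mathsf S(k)\log^2(2m)$, where $\mathsf S(k)$ arises because Lemma~\ref{lem:sync} controls every outcome of the queried edges rather than typical outcomes. The lower bound is also stated at constant confidence, so the joint dependence on $\delta$ is open when $\log(1/\delta)$ is polynomial in $d$. Finally, both halves of the argument use Euclidean geometry, and the dependence on $m$ for other action sets remains to be found.

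\appendix

\section{Analysis of the Tests}\label{app:upper}

\subsection{The Oriented Gram Estimator}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
Let $\sigma^2=d/n$, $\sigma'^2=m/n$ and $L_m=\log(2m)$. In \eqref{eq:sketch}, $E$ and $E'$ are conditionally $\sigma$- and $\sigma'$-subGaussian. We have $\sigma'\le\sigma$ and $\sigma'\sqrt d=\sigma\sqrt m$. For a constant $c_0$ as small as we please, the assumption on $n$ gives
\begin{equation}\label{eq:small}
\sigma^2\sqrt m\,L_m\le c_0\eps^2,\qquad \sigma'^2kL_m\le c_0\eps^2 .
\end{equation}
We apply Lemma~\ref{lem:sg} and Markov's inequality at most ten times, each with failure probability $0.01$.

\emph{The first sketch.} Let $P\in\R^{d\times m}$ have orthonormal columns whose span contains the rows of $A$. We have $\|EP\|_\op\le C\sigma\sqrt m$, $\|E\|_\op\le C\sigma\sqrt d$ and $\|E'\|_\op\le C\sigma'\sqrt m$. So for every $u$,
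\[
|u^\top(M_0-Q)u|\le\|EP\|_\op\|u\|\|u\|_Q+\big(\|u\|_Q+\|E\|_\op\|u\|\big)\|E'\|_\op\|u\|\le\tfrac12\|u\|_Q^2+C_1\sigma^2m\|u\|^2 .
\]
Hence $Q\prec H\preceq C(Q+\sigma^2mI)$. Condition on such an $H$.

\emph{The second sketch.} Let $\mathcal T$ be the map that multiplies the $(i,j)$ entry of a matrix by $\lambda_i/(\lambda_i+\lambda_j)$, in the eigenbasis of $H$. Since $\mathcal T(Q)+\mathcal T(Q)^\top=Q$,
\[
\hat Q-Q=G_1+G_1^\top+G_2+G_2^\top,\qquad G_1=\mathcal T(EA^\top),\quad G_2=\mathcal T(\hat AOE'^\top).
\]
Fix $u,v$ and put $Y=\mathcal T(uv^\top)$. Then $u^\top G_1v=\langle YA,E\rangle$, and in the eigenbasis of $H$,
\[
\|YA\|_F^2\le\tr(YHY^\top)=\sum_{i,j}\frac{\lambda_i^2\lambda_j}{(\lambda_i+\lambda_j)^2}u_i^2v_j^2\le\sum_{i,j}\min\{\lambda_i,\lambda_j\}u_i^2v_j^2 .
\]
Therefore
\begin{equation}\label{eq:g1}
u^\top G_1v\ \text{ is }\ \sigma\min\{\|u\|\|v\|_H,\ \|u\|_H\|v\|\}\text{-subGaussian.}
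\end{equation}
Next condition on $E$ with $\|E\|_\op\le C\sigma\sqrt d$, so that $\hat A\hat A^\top\preceq C(H+\sigma^2dI)$. We have $u^\top G_2v=\langle O^\top\hat A^\top Y,E'^\top\rangle$ and $\|\hat A^\top Y\|_F^2\le C\sum_{i,j}(\lambda_i+\sigma^2d)u_i^2v_j^2$. With $H'=Q+\sigma^2dI$, and using $m\le d$,
\begin{equation}\label{eq:g2}
u^\top G_2v\ \text{ is conditionally }\ C\sigma'\|u\|_{H'}\|v\|\text{-subGaussian.}
\end{equation}

\emph{Splitting the error.} We claim that for every $\nu\ge\eps$ there are symmetric $X,Z$ with
\begin{equation}\label{eq:split}
\hat Q-Q=X+Z,\qquad\|X\|_{\max}\le\eps\nu,\qquad\pm Z\preceq\frac\eps\nu Q+\eps\nu I .
\end{equation}
Let $\Pi_s$ project onto the eigenspaces of $Q$ with eigenvalues at least $s^2$. These projections are deterministic and take at most $m+1$ values. From here on $e_i$ denotes the standard basis.

For $G_1$, take $s=m^{1/4}\nu$ and $\Pi=\Pi_s$. By \eqref{eq:small}, $s\ge\sigma\sqrt m$, and so
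\[
\|(I-\Pi)e_i\|_H\le Cs,\qquad\|\Pi u\|_H\le C\|u\|_Q,\qquad\|\Pi u\|\le\|u\|_Q/s .
\]
Write $G_1=\Pi G_1\Pi+[G_1(I-\Pi)+(I-\Pi)G_1\Pi]$. Apply \eqref{eq:g1} and Lemma~\ref{lem:sg}(a) to the entries of the two bracketed terms, for all $m+1$ projections at once, normalising each entry by its parameter. The bracket then has entries at most $C\sigma s\sqrt{L_m}\le\eps\nu/4$. By Lemma~\ref{lem:sg}(b), $\|G_1H^{-1/2}\|_\op\le C\sigma\sqrt m$, which gives
\[
|u^\top\Pi G_1\Pi u|\le C\sigma\sqrt m\,\|u\|_Q^2/s\le\frac{\eps}{4\nu}\|u\|_Q^2 .
\]

For $G_2$, suppose first that $k=\eps^{-2}$. Since $\|e_i\|_{H'}\le1+\sigma\sqrt d$, \eqref{eq:g2} and \eqref{eq:small} give $\|G_2\|_{\max}\le C\sqrt{L_m}(\sigma'+\sigma^2\sqrt m)\le\eps^2/4$. Otherwise $k=m$, and we take $\Pi'=\Pi_{\sigma\sqrt d}$. The entries of $(I-\Pi')G_2$ are at most $C\sqrt{L_m}\,\sigma^2\sqrt m\le\eps^2/4$. Also $\|H'^{-1/2}G_2\|_\op\le C\sigma'\sqrt m$ and $\|\Pi'u\|_{H'}\le\sqrt2\|u\|_Q$, so
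\[
|u^\top\Pi'G_2u|\le C\sigma'\sqrt m\,\|u\|_Q\|u\|\le\frac14\Big(\frac\eps\nu\|u\|_Q^2+\eps\nu\|u\|^2\Big).
\]
Adding these pieces to their transposes proves \eqref{eq:split}.

\emph{Conclusion.} Taking $\nu=\eps$ in \eqref{eq:split} shows that $\hat Q-X+\eps^2I\succeq0$. Hence $\|\tilde Q-\hat Q\|_{\max}\le2\eps^2$. Now fix $\pi\in\Delta$ and take $\nu=\max\{\eps,\|\pi\|_Q\}$. Since $\|\pi\|\le\|\pi\|_1=1$, we get $|\pi^\top(\tilde Q-Q)\pi|\le3\eps\nu+2\eps^2\le5\eps\nu$. If $\|\pi\|_Q\ge\eps$, divide by $\|\pi\|_{\tilde Q}+\|\pi\|_Q\ge\nu$. Otherwise use $|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$. The statement about $\hat\Gamma$ follows from \eqref{eq:dual}.
\end{proof}

\subsection{Mirror Descent on the Dual}

\begin{proof}[Proof of Proposition~\ref{prop:md}]
Given $\pi\in\Delta$, play each $e_j$ once, and let $\hat v_j$ be the inner product of $\pi$ with the response. Then play $\hat v/\|\hat v\|$ for $d$ rounds, and let $\hat g$ be $\|\hat v\|$ times the average response (with $\hat g=0$ if $\hat v=0$). We have $\hat v=A^\top\pi+\xi$ with $\xi$ $1$-subGaussian, and $\hat g=Q\pi+A\xi+\|\hat v\|\bar\zeta$ with $\bar\zeta$ conditionally $d^{-1/2}$-subGaussian. Since $\E\|\hat v\|^2\le1+d$, we get $\E\hat g=Q\pi$ and $\E\|\hat g\|_\infty^2\le C\log(2m)$.

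For $j=1,\dots,\lceil\eps^{-1/2}\rceil$ let $s_j=j^2\eps\le4$, and define the convex function
\[
\psi_j(\pi)=\frac{\pi^\top Q\pi}{2s_j}+\frac{s_j}2-\alpha^\top\pi=\|\pi\|_Q-\alpha^\top\pi+\frac{(\|\pi\|_Q-s_j)^2}{2s_j}.
\]
Then $\psi_j\ge\Gamma$ on $\Delta$. Let $\pi_*$ attain \eqref{eq:dual}, and let $j_*$ be the least $j$ with $s_j\ge\|\pi_*\|_Q$. As $s_{j_*}-\|\pi_*\|_Q\le2j_*\eps$, we have $\min\psi_{j_*}\le\Gamma+2\eps$.

For each $j$, run $T_j=\lceil C_2\log^2(2m)/(j^2\eps^4)\rceil$ steps of entropic mirror descent with the gradient estimates $\hat g_t/s_j-\alpha$. With step size $\gamma$, its regret against the corresponding linear losses is at most $\gamma^{-1}\log m+\frac\gamma2\sum_t\|\hat g_t/s_j-\alpha\|_\infty^2$ \citep{nemirovski}. After tuning $\gamma$, the average $V_j=T_j^{-1}\sum_t\psi_j(\pi_t)$ satisfies
\[
\E[V_j-\min\psi_j]\le\frac{C\log(2m)}{s_j\sqrt{T_j}}\le\frac{C\eps}{j\sqrt{C_2}} .
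\]
Let $\hat V_j$ be $V_j$ with each $\pi_t^\top Q\pi_t$ replaced by $\pi_t^\top\hat g_t$. The difference is an average of martingale differences, so $\E(\hat V_j-V_j)^2\le C\eps^2/(C_2j^2)$. For large $C_2$, with probability at least $0.9$ we have $|\hat V_j-V_j|\le\eps$ for all $j$, and $V_{j_*}\le\Gamma+3\eps$. Then $\hat\Gamma=\min_j\hat V_j$ lies in $[\Gamma-\eps,\Gamma+4\eps]$. The number of rounds is $2d\sum_jT_j$.
\end{proof}

\subsection{Reliability and Stopping Time}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A third estimator plugs $\hat A$ into \eqref{eq:dual}. Its error is at most $\max_i\|E^i\|$, which is at most $C\sqrt{d(d+\log m)/n}$ with probability $0.9$ by Lemma~\ref{lem:sg}(a) and a net. So it needs $Cd(d+\log m)/\eps^2$ rounds.

We now pick an estimator. If $k=\eps^{-2}$, and either $k\le\sqrt r$ or $m>d$, then $\rate\ge dk$ and we use Proposition~\ref{prop:md}. If $k=d<m$, then $\rate\ge d^2$ and we use the plug-in estimator. In the remaining cases $m\le d$ and $\rate=d\sqrt m+mk$, and we use Proposition~\ref{prop:gram}. Replacing $\eps$ by a constant multiple changes $\rate$ by a constant factor. Thus $C\log^2(2m)\rate(\eps)/\eps^2$ rounds suffice for accuracy $\eps/2$ with probability $0.9$, which is the upper bound of Theorem~\ref{thm:main}.

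The sequential test runs in stages $j=1,2,\dots$. Stage $j$ takes the median $\hat\Gamma_j$ of $C\log(100j^2/\delta)$ estimates of accuracy $2^{-j}$. Given the past, $|\hat\Gamma_j-\Gamma|>2^{-j}$ has probability at most $\delta/(100j^2)$. The test stops once $|\hat\Gamma_j|>2^{-j}$, and reports the sign of $\hat\Gamma_j$. It can err only if some stage is inaccurate, so it is $\delta$-reliable.

Let $j_0$ be the first stage with $2^{-j_0}<\eps/2$. An accurate stage $j\ge j_0$ stops the test, so stage $j_0+i$ is reached with probability at most $100^{-i}$. The bound on the cost of a stage grows by a factor between $4$ and $32$ from one stage to the next. Hence $\E[\tau]$ is at most a constant times the bound for stage $j_0$. The optimisation steps are semidefinite programs, and solving them to accuracy $c\eps^2$ affects only constants.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

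Let $w$ be a sufficiently large integer; $o(1)$ refers to $w\to\infty$. Set $L=\log w$ and
\[
D=\big\lceil e^{5\sqrt{L\log L}}\big\rceil,\qquad h=\lceil L\rceil,\qquad\eta=\frac{L^2}{\sqrt D},\qquad q=\Big\lfloor\frac{w}{2D^7}\Big\rfloor,
\]
\[
g=\lceil100\log_2(hwD)\rceil,\qquad K=2ghwD .
\]
Note that $D=w^{o(1)}$, that $D$ exceeds every fixed power of $L$, and that $q\ge K/D^9$.

\subsection{A Layered Graph with Few Paths in Small Subgraphs}

Our multigraph has layers $0,\dots,h$ of $w$ vertices each, and consecutive layers are joined by $D$ perfect matchings. We write $e=(u,v)$ with $u$ in the earlier layer. Paths do not repeat vertices, and may move both forwards and backwards.

\begin{lemma}\label{lem:graph}
The matchings can be chosen so that every set $F$ of at most $q$ edges contains at most $\frac14(3\eta)^{-h}$ paths of length $h$.
\end{lemma}

\begin{proof}
Choose the matchings uniformly and independently. A set of $s$ vertices has at most $Ds$ forward edges, and any $j$ of them all end inside the set with probability at most $(s/w)^j$. For $s\le2q$, the probability that some $s$ vertices span $j=\lceil6s/5\rceil$ edges is therefore at most
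\[
\binom{(h+1)w}{s}\binom{Ds}{j}\Big(\frac sw\Big)^j\le\Big[2eh(eD)^{6/5}(s/w)^{1/5}\Big]^s\le3^{-s}.
\]
Fix a graph for which this happens for no $s\le2q$.

We first split $F$ into a forest and a matching, as is classical for sparse graphs \citep[cf.][]{montassier}. Consider a nonempty subset of $F$ with $j$ edges touching $s$ vertices, $s_2$ of them of degree two. If it has no leaf and no edge joining two vertices of degree two, then $j\ge2s_2$ and $2j\ge3s-s_2$. This gives $j\ge6s/5$, a contradiction. So we can delete the edges of $F$ one at a time, as follows. If there is a leaf, delete its edge and call the other endpoint its \emph{parent}. Otherwise delete an edge joining two vertices of degree two, and call this edge \emph{special}. Every vertex has at most one parent and meets at most one special edge, and the other edges form a forest.

Now count the paths of length $h$ with $\mu$ special edges, in two ways. First, such a path is determined by its two ends and the vertices at which it enters special edges. As $F$ touches at most $w$ vertices, there are at most $w^{\mu+2}$ paths.

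Second, label each step as special, up (to the parent) or down. Given the labels and the starting vertex, only the down steps involve a choice, among at most $2D$ edges. Reversing the path exchanges up and down, so we may enumerate from the end that gives fewer down steps. There are thus at most $w3^h(2D)^{(h-\mu)/2}$ paths.

If $\mu\le h\log D/(4L)$, the first count is at most $w^2D^{h/4}$. Otherwise the second is at most $w(5\sqrt D/L^3)^h$, because $\log^2D\ge25L\log L$. Using $w\le e^h$, the total number of paths times $(3\eta)^h$ is at most
\[
(h+1)\big[(3e^2L^2D^{-1/4})^h+(15e/L)^h\big]=o(1).\qedhere
\]
\end{proof}

\subsection{The Synchronisation Problem}

Fix a \emph{label} $\varsigma\in\{\pm1\}$. Let $\sigma_u=1$ on layer $0$ and $\sigma_u=\varsigma$ on layer $h$, and let the remaining $\sigma_u$ be independent uniform signs. Let $\xi_e$ be independent signs of mean $\eta$, and put $b_e=\xi_e\sigma_u\sigma_v$ for $e=(u,v)$.

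\begin{lemma}\label{lem:sync}
For every set $F$ of at most $q$ edges and every $\beta\in\{\pm1\}^F$,
\[
\PP(b_F=\beta\mid\varsigma=1)\le\tfrac43\,\PP(b_F=\beta\mid\varsigma=-1).
\]
\end{lemma}

\begin{proof}
Call $e=(u,v)$ satisfied if $\sigma_u\sigma_v=\beta_e$. Since $1+\eta\beta_e\sigma_u\sigma_v=(1-\eta)+2\eta\mathbf 1\{e\text{ satisfied}\}$,
\[
Z_\varsigma:=2^{|F|}\PP(b_F=\beta\mid\varsigma)=\sum_{F'\subset F}(1-\eta)^{|F\setminus F'|}(2\eta)^{|F'|}\,\PP(\text{all of }F'\text{ is satisfied}\mid\varsigma).
\]
If $F'$ does not connect layer $0$ to layer $h$, its term is the same for both labels: flip the signs in all components that meet layer $h$. Otherwise $F'$ contains a path of length $h$. Removing a fixed such path from $F'$ is injective, and cannot decrease the probability in the sum. So the terms containing this path total at most $(2\eta/(1-\eta))^hZ_\varsigma\le(3\eta)^hZ_\varsigma$. Lemma~\ref{lem:graph} now gives $Z_1\le Z_{-1}+Z_1/4$.
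\end{proof}

We next encode each $b_e$ in $2g$ signs. Identifying signs with bits, let $\IP:\{\pm1\}^g\times\{\pm1\}^g\to\{\pm1\}$ be the inner product modulo two. Independently for each edge, draw $\theta_e$ uniformly from $\IP^{-1}(b_e)$. This defines $\theta\in\{\pm1\}^K$, with law $\nu_\pm$ under $\varsigma=\pm1$. Write $\theta=(\theta^{\mathsf A},\theta^{\mathsf B})$ for the first and second arguments of all the inner products. A \emph{rectangle} is a product set for this splitting.

\begin{theorem}[Junta theorem {\citep{goos}}]\label{thm:junta}
Consider $N$ copies of $\IP$ with $g\ge100\log_2N$. For every rectangle $\mathcal R$ and every $q$, there is a nonnegative combination $\phi$ of indicators $\mathbf 1\{b_F=\beta\}$ with $|F|\le q$ such that, for all $b\in\{\pm1\}^N$,
\[
|\PP(\theta\in\mathcal R\mid b)-\phi(b)|\le2^{-\Omega(g)}\phi(b)+2^{-\Omega(qg)} .
\]
\end{theorem}

For large $w$ the two error coefficients are at most $0.1$ and $e^{-q}$. Lemma~\ref{lem:sync} gives $\E[\phi\mid\varsigma=1]\le\frac43\E[\phi\mid\varsigma=-1]$. Hence every rectangle satisfies
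\begin{equation}\label{eq:rect}
\nu_+(\mathcal R)\le2\nu_-(\mathcal R)+3e^{-q}.
\end{equation}

\subsection{The Energy Needed to Sense the Label}

Fix $\ell\ge1$. Draw independent uniform \emph{slots} $l_1,\dots,l_K\in[\ell]$, and set $\vartheta=\sum_i\theta_ie_{i,l_i}\in\R^{K\times\ell}$. A \emph{sensing procedure} makes a bounded number of adaptively chosen measurements $\langle a_t,\vartheta\rangle+\mathcal N(0,1)$, with $a_t\in\R^{K\times\ell}$, and then guesses $\varsigma$. It may be randomised. Its \emph{energy} is $\en=\sum_t\|a_t\|^2$.

\begin{lemma}\label{lem:energy}
If a sensing procedure errs with probability at most $1/8$ under each label, then $\E[\en]\ge K\ell/D^{11}$, where $\varsigma$ is uniform.
\end{lemma}

\begin{proof}
A measurement can be simulated by two measurements, supported on the coordinates of $\theta^{\mathsf A}$ and of $\theta^{\mathsf B}$ respectively, at twice the energy. So assume that every measurement has one of these forms. Let $\mathsf T$ be the transcript, including the internal randomness. Let $P_\theta$ be its law given $\theta$, averaged over the slots, and let $P$ be its marginal law. The slots of the two halves are independent, so for each transcript the likelihood ratio factorises:
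\[
\Lambda(\theta):=\frac{dP_\theta}{dP}(\mathsf T)=\Lambda_1(\theta^{\mathsf A})\Lambda_2(\theta^{\mathsf B}).
\]
We bound $I=I(\theta;\mathsf T)$ from below and from above.

\emph{Step 1: the information is large.} Let $\nu=(\nu_++\nu_-)/2$. We have $\E_\nu\Lambda=1$, and $\nu(\theta)\ge e^{-2K}$ for all $\theta$, so $\Lambda\le e^{2K}$. Normalise so that $\max\Lambda_1=1$, whence $\Lambda_2\le e^{2K}$. For $0\le j<3K$ put
\[
\Lambda^{(j)}=\Lambda_1\mathbf 1\{e^{-j-1}<\Lambda_1\le e^{-j}\}\cdot\Lambda_2\mathbf 1\{\Lambda_2\le e^{q/2+j+1}\}.
\]
Then $\Lambda\mathbf 1\{\Lambda\le e^{q/2}\}\le\sum_j\Lambda^{(j)}+e^{-K}$ and $\sum_j\Lambda^{(j)}\le\Lambda$. By slicing both factors into level sets, each $\Lambda^{(j)}$ is $e^{q/2+1}$ times an average of indicators of rectangles. So \eqref{eq:rect} gives
\[
\E_{\nu_+}\big[\Lambda\mathbf 1\{\Lambda\le e^{q/2}\}\big]\le2\E_{\nu_-}[\Lambda]+9Ke^{1-q/2}+e^{-K}.
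\]
Integrate this against $P$ over the transcripts that guess $\varsigma=1$. The result is
\[
\tfrac78-\PP(\Lambda>e^{q/2}\mid\varsigma=1)\le\tfrac14+o(1).
\]
Under the joint law of $(\theta,\mathsf T)$ we have $\E(\log\Lambda)_+\le I+1$. By Markov's inequality the probability on the left is at most $4(I+1)/q$. Hence $I\ge q/10$.

\emph{Step 2: local changes are hard to notice.} Let $\hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $B\subset[K]$, let $\en_B$ be the energy spent on the coordinates $B\times[\ell]$. We claim that if $\theta$ and $\theta'$ agree outside $B$, then
\begin{equation}\label{eq:local}
\hel^2(P_\theta,P_{\theta'})\le28\,|B|\,\E_\theta[\en_B]/\ell .
\end{equation}
Let $P_0$ be the law of the transcript when the entries of $\theta$ in $B$ are replaced by zero. Truncate the experiment just before observing a measurement that would take $\en_B$ above $T=\ell/(2|B|)$, and denote the truncated laws by bars. The variable $\psi=\min\{1,\en_B/T\}$ is determined by the truncated transcript.

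Under $P_0$ the slots $l_i$ with $i\in B$ are independent of the transcript. So convexity, the chain rule and the Cauchy--Schwarz inequality give
\[
\hel^2(\bar P_0,\bar P_\theta)\le\KL(\bar P_0\|\bar P_\theta)\le\frac{|B|}{2\ell}\,T\,\E_0\psi=\tfrac14\E_0\psi ,
\]
and the same holds for $\theta'$. For any two laws, the values of $\sqrt{\E\psi}$ differ by at most their distance in $\hel$. It follows in turn that $\E_0\psi\le4\E_\theta\psi$, that $\hel^2(\bar P_\theta,\bar P_{\theta'})\le4\E_\theta\psi$, and that $\E_{\theta'}\psi\le9\E_\theta\psi$. Truncation occurs only if $\psi=1$, so
\[
\hel^2(P_\theta,P_{\theta'})\le\hel^2(\bar P_\theta,\bar P_{\theta'})+\E_\theta\psi+\E_{\theta'}\psi\le14\,\E_\theta\psi,
\]
which gives \eqref{eq:local}.

\emph{Step 3: the information is small.} The vector $\theta$ is a function of $\varsigma$ and of independent variables $\omega_j$ of two kinds. Each interior vertex contributes $\sigma_u$. Each edge contributes a triple consisting of $\xi_e$ and uniform elements of $\IP^{-1}(1)$ and $\IP^{-1}(-1)$. The variable $\omega_j$ affects a set $B_j$ of at most $4gD$ entries of $\theta$, each entry lies in at most three of these sets, and every atom of $\omega_j$ has mass at least $2^{-4g-2}$. By independence,
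\[
I\le\log2+\sum_jI(\omega_j;\mathsf T\mid\varsigma,\omega_{-j}).
\]
Let $\theta'$ be $\theta$ with $\omega_j$ resampled. The $j$th term is the mean divergence from $P_\theta$ to the average of $P_{\theta'}$ over the resampling, and this density ratio is at most $2^{4g+2}$. Recall that $\KL(P\|P')\le(2+\log\|dP/dP'\|_\infty)\hel^2(P,P')$ \citep{birge}. By the convexity of $\hel^2$, the $j$th term is thus at most $Cg\,\E\,\hel^2(P_\theta,P_{\theta'})$. Summing \eqref{eq:local} over $j$ gives $I\le\log2+Cg^2D\,\E[\en]/\ell$.

Together with Step 1, this yields $\E[\en]\ge c\ell q/(g^2D)\ge K\ell/D^{11}$.
\end{proof}

\subsection{A Linear Program that Decides the Label}

The program has \emph{input variables} $f\in\R^{K\times\ell}$ and at most $3K$ \emph{wire variables}. The wires are $y_i$ for $i\in[K]$, $z_u$ for each vertex, and the outputs of the following gates. For each edge $e=(u,v)$, fix a read-once formula with $2g$ binary gates that computes $z_u\IP(y_e)$ when its inputs are signs, where $y_e$ is the block of $y$ belonging to $e$. Call its output wire $p_e$. With $\gamma=1/(4h)$, the constraints are as follows.
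\begin{enumerate}[label=(\roman*),nosep]
\item $\langle\vartheta,f\rangle/K\ge2$.
\item $|f_{i,l}-y_i|\le1$ for all $i,l$.
\item For each gate $G$ with input wires $\iota_1,\iota_2$ and output wire $o$, and all $s_1,s_2\in\{\pm1\}$,
\[
1-G(s_1,s_2)\,o\le(1-s_1\iota_1)+(1-s_2\iota_2).
\]
\item $|z_u|\le1$ for all $u$, and $z_u\ge1$ on layers $0$ and $h$.
\item $\big|z_v-(D\eta)^{-1}\sum_{e=(u,v)}p_e\big|\le\gamma$ for all $v$ in layers $1,\dots,h$.
\end{enumerate}
These are at most $7K\ell$ linear inequalities, and only (i) depends on $\vartheta$.

Call $\xi$ \emph{balanced} if $|(D\eta)^{-1}\sum_e\xi_e-1|\le\gamma$ whenever the sum is over the $D$ edges entering a vertex, or over the $D$ edges leaving one. By Hoeffding's inequality this fails with probability at most $4hw\,e^{-L^4\gamma^2/2}=o(1)$.

\begin{lemma}\label{lem:lp}
Let $\xi$ be balanced. If $\varsigma=1$, the program has a solution with $f=2\vartheta$ and all wires in $\{\pm1\}$. If $\varsigma=-1$, every assignment violates some inequality by more than $\varrho=1/D$.
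\end{lemma}

\begin{proof}
If $\varsigma=1$, take $f=2\vartheta$, $y=\theta$ and $z=\sigma$, and evaluate the gates. Constraints (i)--(iv) hold. Also $p_e=\sigma_ub_e=\xi_e\sigma_v$, so (v) holds by balance.

Let $\varsigma=-1$, and suppose that no inequality is violated by more than $\varrho$. By (ii), $\theta_if_{i,l_i}\le\theta_iy_i+1+\varrho$. With (i), this gives $\sum_i(1-\theta_iy_i)\le2K\varrho$. Fix $e=(u,v)$ and $s\in\{\pm1\}$. Evaluate the formula of $e$ on the signs $(\theta_e,s)$, and add up the corresponding inequalities (iii). This gives
\[
1-sb_ep_e\le1-sz_u+\kappa_e,\qquad\kappa_e:=2g\varrho+\sum_{i\in e}(1-\theta_iy_i).
\]
As both values of $s$ are allowed, $|b_ep_e-z_u|\le\kappa_e$. Equivalently, $|\sigma_vp_e-\xi_e\sigma_uz_u|\le\kappa_e$. Note that $\sum_e\kappa_e\le3K\varrho$.

Let $\mu_j$ be the average of $\sigma_uz_u$ over layer $j$. Multiply (v) by $\sigma_v$ and average over layer $j$. Then use balance for the edges leaving layer $j-1$, together with $|z_u|\le1+\varrho$. We obtain
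\[
|\mu_j-\mu_{j-1}|\le\gamma+\varrho+\gamma(1+\varrho)+\frac1{wD\eta}\sum_{e\text{ entering layer }j}\kappa_e .
\]
Summing over $j$ gives $|\mu_h-\mu_0|\le\frac12+2h\varrho+6gh\varrho/\eta=\frac12+o(1)$. But (iv) forces $\mu_0\ge1-\varrho$ and $\mu_h\le-1+\varrho$, a contradiction.
\end{proof}

\subsection{Alignment with a Hidden Frame}

\begin{lemma}\label{lem:frame}
Let $U\in\R^{r'\times d'}$, with $r'\le d'$, have independent $\mathcal N(0,1/d')$ entries. Suppose that a procedure adaptively chooses $x_t$ in the unit ball and observes $RUx_t+\mathcal N(0,I)$, where $R$ is known and $\|R\|_\op\le S$. Then for all $t\le n+1$,
\[
\E\|Ux_t\|^2\le C\min\Big\{1,\ \frac{r'}{d'}+\frac{S^2n}{d'^2}\Big\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\E\|U\|_\op^2\le C$. For the second, the observations can be simulated from $SUx_t+\mathcal N(0,I)$, so assume that $R=SI$. Let $V_t=\sum_{s\le t}x_sx_s^\top$. After $t$ rounds the rows of $U$ are conditionally independent Gaussians with covariance $(d'I+S^2V_t)^{-1}$. Writing $\hat U_t$ for the conditional mean, we have $\E\|Ux_{t+1}\|^2\le\E\|\hat U_t\|_\op^2+r'/d'$.

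Fix a unit $u\in\R^{r'}$. The process $M_t=\sqrt{d'}\,\hat U_t^\top u$ is a martingale. Its increments are conditionally Gaussian with predictable covariance $W_t-W_{t-1}$, where $W_t=I-(I+S^2V_t/d')^{-1}$. Hence $\E\exp(\langle v,M_t\rangle-\frac12v^\top W_tv)=1$ for every $v$. As in the method of mixtures \citep{abbasi}, integrate over $v\sim\mathcal N(0,I)$ to get
\[
\E\Big[\det(I+W_t)^{-1/2}\exp\big(\tfrac12\|M_t\|^2_{(I+W_t)^{-1}}\big)\Big]=1 .
\]
Since $0\preceq W_t\preceq I$ and $\tr W_t\le S^2n/d'$ for $t\le n$, it follows that $\E e^{\|M_t\|^2/4}\le e^{S^2n/(2d')}$. Take the maximum over a $\frac12$-net of at most $5^{r'}$ unit vectors $u$. Jensen's inequality gives $d'\,\E\|\hat U_t\|_\op^2\le16\big(r'\log5+S^2n/(2d')\big)$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The vector $\alpha$ is specified below. Let $N$ be the supremum of $\E[\tau]$ over instances with $\Gamma\ge\eps$. Stop the test after $n=\lfloor100N\rfloor$ rounds, declaring infeasibility if it has not finished. The truncated test errs with probability at most $0.11$ whenever $|\Gamma|\ge\eps$. The same construction with the opposite default handles the supremum over $\Gamma\le-\eps$. It therefore suffices to bound $n$ from below. Unused rows are set to $A^i=0$, with $\alpha^i=-1$.

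\emph{Bounded $k$.} If $k$ is at most a constant, then $\rate\le Cd$. Use one constraint, with $\alpha^1=\eps$. The row $0$ has $\Gamma=-\eps$, and each row $2\eps e_j^\top$ has $\Gamma=\eps$. The divergence from the first instance to the $j$th, averaged over $j$, is at most $2n\eps^2/d$. Pinsker's inequality gives $n\ge cd/\eps^2$.

\emph{Large $k$: the instances.} Take the largest $w$ with $400D^2K\le k$. Then $K\ge ck/D^2$ and $D^{15}\le\mathsf S(k)$. Let $\ell=\lfloor r/(64K)\rfloor\ge1$, $r'=K\ell\in[r/128,r/64]$ and $d'=d-3K\ge d/2$. Draw $U$ as in Lemma~\ref{lem:frame}, independently of $\vartheta$. With probability $1-o(1)$ its singular values lie in $[1/2,3/2]$ \citep{vershynin}.

Write an action as $x=(x',x'')\in\R^{d'}\times\R^{3K}$. Substitute $f=5\sqrt K\,Ux'$ in the program, and take the wires to be coordinates of $5\sqrt K\,x''$. Each inequality becomes $c_j(x)\ge\beta_j$, with $c_j$ linear and $\beta_j\in[-2,2]$ deterministic. There are at most $7K\ell\le m$ of them. With $\lambda=2\eps D$, define
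\[
A^jx=\lambda c_j(x),\qquad\alpha^j=\lambda\beta_j-\eps .
\]

Suppose that $U$ has singular values as above and that $\xi$ is balanced. Then $\|A^j\|\le10\lambda\sqrt K=20\eps D\sqrt K\le1$ and $|\alpha^j|\le1$, so this is a valid instance. If $\varsigma=1$, the solution in Lemma~\ref{lem:lp} is realised by an action with $\|x'\|^2\le16/25$ and $\|x''\|^2\le3/25$, and so $\Gamma\ge\eps$. If $\varsigma=-1$, then $\Gamma\le\eps-\lambda/D=-\eps$. The truncated test thus finds $\varsigma$ with error at most $0.11+o(1)\le1/8$ under each label.

\emph{The test must align with the frame.} A sensing procedure can draw $U$ itself and simulate the test. Every row other than (i) is then known to it, and row (i) is the measurement $a_t=5\lambda K^{-1/2}Ux_t'$. Lemma~\ref{lem:energy} gives $\frac{25\lambda^2}{K}\sum_{t\le n}\E\|Ux'_t\|^2\ge r'/D^{11}$. Hence
\begin{equation}\label{eq:must}
\sum_{t\le n}\E\|Ux_t'\|^2\ge\frac{c\,rk}{D^{15}\eps^2}.
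\end{equation}

\emph{The test cannot align with the frame.} Condition on $\vartheta$. Apart from a known function of $x_t''$, the mean feedback is $RUx_t'$, where $R$ comes from (i) and (ii) and satisfies $\|R\|_\op^2\le3\cdot25K\lambda^2\le k\eps^2$. Put $\bar n=n\eps^2$. Lemma~\ref{lem:frame} and \eqref{eq:must} give
\[
\bar n\min\Big\{1,\ \frac rd+\frac{k\bar n}{d^2}\Big\}\ge\frac{c\,rk}{D^{15}} .
\]
The first term in the minimum shows that $\bar n\ge c\,rk/D^{15}$. The second shows that $\bar n\ge c\,dk/D^{15}$ or $\bar n^2\ge c\,d^2r/D^{15}$. Together these give $n\ge c\,\rate(\eps)/(D^{15}\eps^2)$, as required.
\end{proof}

\end{document}
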